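# A Square-Root Law for Coherent Charging with Multiple Mobile Chargers in Wireless-Powered IoT Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large wireless-powered IoT networks need several mobile chargers, and their waves interfere. By choosing locations and beams jointly, $K$ chargers can deliver up to $K$ times the power of a plan that treats their powers as additive. The number of joint policies, however, is exponential in $K$. This paper determines how much of the gain can be computed efficiently. With $m$ location–code word pairs, arbitrary concave utilities and at least two slots per sensor in a round, we achieve any approximation ratio $\rho\ge12$ in time $m^{O(K/\rho^2)}$ times a polynomial. We prove that this exponent is optimal up to a constant factor under the Gap Exponential Time Hypothesis, for every ratio up to order $\sqrt K$. Hence the ratios attainable in polynomial time are exactly those of order at least $\sqrt K$. Under the Exponential Time Hypothesis alone, the same threshold holds up to a polylogarithmic factor. Both lower bounds persist for uniform linear arrays in free space. For unknown channels, we give a polynomial-time bandit scheme that attains the square-root ratio from power reports alone, with regret logarithmic in the horizon and polynomial in $K$.

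## I. Introduction

Radio-frequency power transfer keeps IoT sensors running without battery replacement. Beamforming concentrates the radiated energy [2], and mobility brings the transmitter close to the sensors. A large field calls for a fleet of chargers. When they transmit together, each sensor receives the sum of their amplitudes, so the value of one charger's location and beam depends on the choices of all the others.

The literature handles this coupling in three ways. **1)** Many placement algorithms add the received powers, as in [3]. This can lose a factor of order $K$ with $K$ chargers. **2)** Guo et al. [4] keep the interference among fixed chargers, prove that minimizing the charging time is NP-hard, and give greedy schemes. **3)** Fu et al. [1] study a mobile beamforming charger with concave utilities and unknown channel state information (CSI). They present a constant-ratio oracle and a bandit scheme with logarithmic regret relative to that ratio. For a fleet, they propose to treat each tuple of policies as one arm [1, Sec. IV-D]. With $m$ policies and overlapping beams there are up to $m^K$ arms, and this number enters both the running time and the regret bound.

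In this work, we ask whether the exponential growth can be avoided. *The objective is to find the best utility guarantee that a fleet of interfering chargers can obtain for each computation budget.* There are three challenges.

1. **[How to cooperate]** Constructive interference creates increasing returns, so the submodular analysis for one charger does not apply within a slot.
2. **[What cannot be computed]** Received power is a positive semidefinite form. Encoding pairwise constraints in it creates a diagonal as large as all their rewards together, which leaves only a constant gap. A large gap needs sensors that compare many chargers at once.
3. **[How to learn]** Only powers are reported, and almost all joint policies can never be tried.

The contributions are as follows, where $|I|$ is the input length.

- We propose the **Coherent Utility Algorithm (CUA)**. For every $t\le K$, it has ratio $O(\sqrt{K/t})$ and runs in time $(2m)^t|I|^{O(1)}$ (Theorem 1).
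- Our main result is the matching lower bound. Under Gap-ETH, **ratio $\rho$ requires time $|I|^{\Omega(K/\rho^2)}$ for all $\rho$ up to a constant times $\sqrt K$** (Theorem 2). Under ETH, polynomial time cannot reach $\sqrt K/\mathrm{polylog}\,K$ (Theorem 3).
- We propose the **Pairwise Probing Bandit (PPB)**, which keeps the guarantee of CUA under unknown CSI after $O(m^2K^2\ln(NmT))$ probing slots, for $N$ sensors and $T$ rounds (Theorem 4).

The closest theoretical work comes from other problems. For $t=1$, our inner routine adapts the $\sqrt k$-approximation for $k$-sparse PCA of Chan, Papailiopoulos and Rubinstein [5], whose hardness results concern constant factors. Partial enumeration also gives a time tradeoff for planted sparse PCA [6]. Our reduction follows the pattern of Dinur and Manurangsi [7] and Manurangsi [8], in which players hold sets of clauses and are tested for agreement. The tests in [7] compare two players. Those in [8] compare any constant number $r$ of players, and give time $|I|^{\Omega(K)}$ with a constant depending on $r$. The new ingredient is the optimal exponent $K/r^2$ for tests of every size up to order $\sqrt K$. The lower bounds also apply to the general problem of choosing one vector from each of $K$ sets to maximize the squared length of the sum.

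## II. Preliminaries, Models and Problem Formulation

This section states the complexity assumptions, the system model and the target problem.

### A. Preliminaries

**[Gap formulas]:** Fix $\varepsilon\in(0,1)$ and an integer $\Delta\ge2$. Consider 3-CNF formulas with $n$ nonempty clauses in which each variable occurs in between $1$ and $\Delta$ clauses. Such a formula has between $n/\Delta$ and $3n$ variables. It is *far* if every assignment violates at least $\varepsilon n$ clauses.

**[ETH and Gap-ETH]:** The Exponential Time Hypothesis (ETH) states that, for some $\delta_0>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\delta_0n})$ [9]. Gap-ETH states that, for some $\delta_0,\varepsilon,\Delta$, satisfiable formulas cannot be distinguished from far ones in that time [10], [11], [7, Conj. 7].

**[Short PCPs]:** There are constants $\varepsilon,\Delta,c_0$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to formulas as above with $O(n_0\log^{c_0}n_0)$ clauses. It sends satisfiable formulas to satisfiable ones and unsatisfiable formulas to far ones [12], [13], [7, Thm. 6].

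### B. System Model

**[Chargers]:** There are $N$ sensors and $K$ chargers with $N_a$ antennas each. As in [1], a policy $a=(l,\mathbf w)$ consists of a location $l\in L$ and a code word $\mathbf w\in\mathcal M$, and travel time is neglected. Let $\Gamma=L\times\mathcal M$ and $m=|\Gamma|$. A location holds at most one charger. A charger may stay silent or shift its phase by $\pi$. The set of *joint policies* is therefore

$$\mathcal X=\{x\in\{0,\pm1\}^\Gamma:\ x\text{ has at most }K\text{ nonzero entries, all at different locations}\}.$$

**[Interference Model]:** Let $\mathbf h_{i,l}$ be the possibly random channel from location $l$ to sensor $i$. The expected received power is

$$p_i(x)=\mathbb E\Big|\sum_{a=(l,\mathbf w)}x_a\,\mathbf h_{i,l}^T\mathbf w\Big|^2=x^TG_ix.$$

Here $G_i$ is the real part of the second-moment matrix of the amplitudes $\mathbf h_{i,l}^T\mathbf w$, so it is positive semidefinite. Known CSI means that the $G_i$ are given or can be computed from the input.

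The additive model replaces $p_i(x)$ by $D_i(x)=\sum_ax_a^2G_i(a,a)$. It cannot distinguish $K$ unit amplitudes at separate sensors, of total power $K$, from $K$ unit amplitudes at one sensor, of power $K^2$.

### C. Problem Formulation

**[Utility]:** Sensor $i$ gains $\varphi_i(E_i)$ from energy $E_i$. The function $\varphi_i$ is concave and nondecreasing, $\varphi_i(0)=0$, and its right derivative $\varphi_i'$ can be evaluated efficiently. A utility $U$ from [1] gives

$$\varphi_i(E)=U(\min\{Q,C_i+E\})-U(C_i),$$

where $Q$ is the battery capacity and $C_i$ is the energy left at the end of the round without charging. We apply the capacity at the end of the round, and we assume $C_i\ge0$ as in [1, Thm. 2].

A round has $N_s$ slots of unit length. We assume $N_s\ge2N$. The experiments in [1], for example, use $N_s=1000$ with $N=20$ or $30$. The **Coherent Utility Maximization Charging (CUMC)** problem is as follows.

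***Objective:***

$$\max\ F(E)=\sum_{i=1}^N\varphi_i(E_i)$$

***Subject to:***

$$E_i=\sum_{s=1}^{N_s}p_i(x^s)\quad\forall i\in[N],\qquad x^1,\dots,x^{N_s}\in\mathcal X.$$

An algorithm has ratio $\rho\ge1$ if its utility is always at least $OPT/\rho$.

## III. Coherent Charging with Known CSI

We first maximize a weighted sum of powers in one slot. We then use that routine to schedule a round.

### A. Aligning the Beams in One Slot

A linear function $\sum_ab_ax_a$ is easy to maximize over $\mathcal X$. Keep the largest $|b_a|$ at each location, select the best $K$ locations, and match the signs. The same method finds $D=\max_{x\in\mathcal X}\sum_ax_a^2G(a,a)$ for a positive semidefinite matrix $G$.

> **Algorithm SBA: Seeded Beam Alignment**
>
> **Require:** a positive semidefinite $G$ and a seed size $t\in[K]$.
>
> 1. Take a support attaining $D$. Fix its signs one at a time, so that each policy has a nonnegative total cross term with the earlier ones. Call the result $x_0$.
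> 2. For each nonzero $u\in\mathcal X$ with at most $t$ nonzero entries, compute $z(u)\in\arg\max_{z\in\mathcal X}u^TGz$.
> 3. Among $x_0$ and all $z(u)$, return the $x$ with the largest $x^TGx$.

**Lemma 1.** *Let $P$ be the value returned by SBA, and let $P^*=\max_{x\in\mathcal X}x^TGx$. Then $P\ge D$ and $P^*\le(1+\sqrt{K/t})P$.*

*Proof.* Step 1 gives $P\ge D$. Let $x^*$ attain $P^*>0$ and have $k$ nonzero entries. For every seed $u$, the Cauchy–Schwarz inequality gives

$$u^TGx^*\le u^TGz(u)\le\sqrt{P\cdot u^TGu}.\tag{1}$$

If $k\le t$, taking $u=x^*$ shows that $P=P^*$.

Otherwise, let $u$ keep $t$ uniformly chosen nonzero entries of $x^*$, and put $\theta=t/k$. Each entry is kept with probability $\theta$, and each pair with some probability $\theta'\le\theta^2$. Thus $\mathbb E[u^TGx^*]=\theta P^*$ and

$$\mathbb E[u^TGu]=\theta'P^*+(\theta-\theta')\sum_a(x_a^*)^2G(a,a)\le\theta^2P^*+\theta P.$$

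By (1) and Jensen's inequality, $(P^*)^2\le PP^*+P^2/\theta$. Hence $P^*\le(1+\theta^{-1/2})P$, and $\theta\ge t/K$. ∎

### B. Scheduling a Charging Round

**Definition 1 [$\beta$-oracle].** Given weights $\lambda\in\mathbb R_+^N$, a $\beta$-oracle returns $x\in\mathcal X$ and a vector $e$ such that $0\le e\le N_sp(x)$ and $\beta\,\lambda\cdot e\ge\max_{z\in\mathcal X}N_s\,\lambda\cdot p(z)$.

The next procedure is a form of the continuous greedy method [14], followed by standard rounding of a basic solution.

> **Algorithm CUA: Coherent Utility Algorithm**
>
> **Require:** a $\beta$-oracle and $\tau\in(0,1]$. Set $J=\lceil\beta N/\tau\rceil$.
>
> 1. Call the oracle on the $N$ unit vectors. Let $E^0$ be $\tau/N$ times the sum of the returned vectors. Ignore sensors with $E_i^0=0$.
> 2. For $k=1,\dots,J$, call the oracle with weights $\varphi_i'(E_i^{k-1})$ to obtain $e^k$. Set $E^k=E^{k-1}+e^k/J$.
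> 3. Write $E^J/(1+\tau)$ as a combination of at most $N$ returned vectors, with nonnegative coefficients $\theta_j$ of sum at most one.
> 4. Play the corresponding joint policies for $\lceil\theta_j(N_s-N)\rceil$ slots each.

**Lemma 2.** *CUA returns a feasible schedule and has ratio $(1+\tau)(1+\beta)/(1-N/N_s)$.*

*Proof.* Let $\bar E_i=\max_xN_sp_i(x)$. Step 1 gives $E_i^0\ge\tau\bar E_i/(\beta N)\ge\bar E_i/J$. In particular, the ignored sensors can never receive energy.

Let $\lambda_i^k=\varphi_i'(E_i^k)$, and let $E^*$ be the optimal energy vector. It is an average of vectors $N_sp(x)$. Monotonicity and concavity give

$$F(E^*)\le F(E^{k-1})+\lambda^{k-1}\cdot E^*\le F(E^J)+\beta\,\lambda^{k-1}\cdot e^k.\tag{2}$$

The weights are nonincreasing in $k$, and $e^k/J\le E^0$. Therefore

$$\begin{aligned}\frac1J\sum_{k}\lambda^{k-1}\cdot e^k&\le\sum_k\lambda^k\cdot(E^k-E^{k-1})+\sum_k(\lambda^{k-1}-\lambda^k)\cdot E^0\\&\le F(E^J)-F(E^0)+\lambda^0\cdot E^0\ \le\ F(E^J).\end{aligned}$$

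Averaging (2) over $k$ yields $OPT\le(1+\beta)F(E^J)$.

The vector $E^J/(1+\tau)$ is a convex combination of the returned vectors. Minimize the sum of the coefficients over all its nonnegative representations. This linear program has at most $N$ equations, so a basic optimal solution provides Step 3. Step 4 uses at most $N_s$ slots and delivers at least $(1-N/N_s)E^J/(1+\tau)$. Finally, $F(\alpha E)\ge\alpha F(E)$ for $\alpha\in[0,1]$. ∎

**Theorem 1.** *For $t\in[K]$ and $\tau\in(0,1]$, CUMC can be approximated in time $(2m)^t(|I|/\tau)^{O(1)}$ with ratio*

$$\frac{1+\tau}{1-N/N_s}\Big(2+\sqrt{K/t}\Big)\le12\sqrt{K/t}.$$

*In particular, any ratio $\rho\ge12$ is attained with $t=\lceil144K/\rho^2\rceil$.*

*Proof.* Run SBA on $G=\sum_i\lambda_iG_i$ and return $e=N_sp(x)$. This is a $(1+\sqrt{K/t})$-oracle by Lemma 1, and it examines at most $(2m)^t$ seeds. Apply Lemma 2. ∎

## IV. Matching Lower Bounds for CUMC

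**The following theorems show that both the square root and the running-time exponent in Theorem 1 are necessary.** They hold already for deterministic channels and $\varphi_i(E)=E$.

**Theorem 2.** *Assume Gap-ETH. There is a constant $\gamma>0$ such that, for every fixed $K$ and $\rho$ with $1\le\rho\le\gamma\sqrt K$, no algorithm has ratio $\rho$ on instances with $K$ chargers and runs in time $O(|I|^{\gamma K/\rho^2})$.*

**Theorem 3.** *Assume ETH. There is a constant $C$ such that no polynomial-time algorithm has ratio $\sqrt K/(\log K)^C$ for all sufficiently large $K$.*

Both theorems come from one construction. Each code word encodes an assignment to part of a formula, and each sensor hears a group of $r$ chargers. A satisfying assignment aligns every group and gives it power $r^2$. We show that a far formula allows an average of less than $2r$, which is at most twice the additive value.

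### A. Construction

**[Locations, threads and groups]:** Let $q\ge2$ and $W>r\ge4$ be powers of two. Let $Y$ and $\Sigma$ be vector spaces over $\mathbb F_2$ of sizes $W$ and $q$. The locations are the pairs $c=(y,z)\in Y\times\Sigma$, and $y$ is the *column* of $c$. Until Section IV-D, we set $K=Wq$.

A *thread* is a function $\zeta:Y\to\Sigma$, which we identify with its graph. It contains one location from each column. We use two designs, each with a family $\mathcal H$ of threads.

- In the *full design*, $\mathcal H$ consists of all functions, and every subset of $Y$ is *admissible*. Put $\eta=10^{-5}\varepsilon/\Delta^3$.
- In the *affine design*, $\mathcal H$ consists of the affine maps, and the admissible sets are the affine subspaces. Put $\eta=10^{-5}\varepsilon/(\Delta^3q)$.

In both designs, a uniform thread has independent uniform values in any three distinct columns. We require

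$$W\ge100\,r^2/\eta^3.\tag{3}$$

A *group* is the restriction of a thread in $\mathcal H$ to an admissible set of $r$ columns. Let $\mathcal R$ be the set of groups.

**[Placing the clauses]:** Let $\Phi$ be a formula as in Section II-A. Each clause $j$ receives a thread $\zeta_j\in\mathcal H$, and the locations on that thread *hold* the clause.

In the full design, we also use a random pair $(v,Z)$. Choose a variable $v$ uniformly. Independently for each column $y$, choose a uniform clause $j$ containing $v$ and set $Z(y)=\zeta_j(y)$.

The placement is *balanced* if it satisfies the following conditions.

- **(B1)** Each thread is given to between $n/(2|\mathcal H|)$ and $2n/|\mathcal H|$ clauses.
- **(B2)** In the full design, $1/(2|\mathcal H|)\le\Pr\{Z=\zeta\}\le2/|\mathcal H|$ for every $\zeta$.
- **(B3)** In the affine design, each pair of threads equals $(\zeta_j,\zeta_{j'})$ for at most $6\Delta n/|\mathcal H|^2$ ordered pairs of distinct clauses sharing a variable.

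**Lemma 3.** *There is a constant $C_\Delta$ such that, if $n\ge C_\Delta|\mathcal H|^6$, a balanced placement can be found deterministically in polynomial time.*

*Proof.* Choose the $\zeta_j$ uniformly and $2\Delta$-wise independently. After multiplying (B2) by the number of variables, each condition concerns a sum of $O_\Delta(n)$ terms in $[0,1]$. Each term depends on at most $\Delta$ of the $\zeta_j$ and shares them with $O_\Delta(1)$ other terms. Each sum therefore has variance $O_\Delta(n)$.

The terms have mean $1/|\mathcal H|$ in (B1) and (B2). In (B3), there are at most $3\Delta n$ terms, each of mean $1/|\mathcal H|^2$. A violation thus requires a deviation of $\Omega_\Delta(n/|\mathcal H|^2)$. By Chebyshev's inequality and a union bound over $O(|\mathcal H|^2)$ sums, the failure probability is $O_\Delta(|\mathcal H|^6/n)<1$.

Polynomials of degree less than $2\Delta$ over a binary field of size $\Theta(n)$ give a sample space of size $n^{O(\Delta)}$. We search it exhaustively. ∎

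**[Code words and sensors]:** Fix a balanced placement. Let $V_c$ be the set of variables in the clauses held by $c$. By (B1), $c$ holds at most $2n/q$ clauses, so $|V_c|\le6n/q$. A *label* of $c$ is an assignment to $V_c$ that satisfies these clauses.

For a group $R$, put $V_R=\bigcap_{c\in R}V_c$. Create one sensor $(R,\sigma)$ for each $R\in\mathcal R$ and $\sigma\in\{0,1\}^{V_R}$. Label $f$ at location $c$ produces amplitude $1$ at this sensor if $c\in R$ and $f|_{V_R}=\sigma$. Otherwise it produces amplitude $0$.

To realize these amplitudes, take $N_a=2^{\lceil6n/q\rceil}$ and use the standard basis as the codebook. The $k$-th entry of $\mathbf h_{i,c}$ is the amplitude of the $k$-th label of $c$ at sensor $i$, or zero if there is no such label. Set $N_s=2N$ and $\varphi_i(E)=E$. The size and construction time are

$$(K|\mathcal R|n)^{O(1)}\,2^{O(n/q)}.\tag{4}$$

Fix a joint policy $x$. Call $c$ *active* if a charger there transmits a label, denoted $f_c$. Two active locations $c,c'\in R$ *agree on $R$* if their labels coincide on $V_R$. Expanding the squares gives

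$$\sum_ip_i(x)\le\sum_{R\in\mathcal R}\Big(r+\#\{\text{ordered pairs }c\ne c'\text{ that agree on }R\}\Big).\tag{5}$$

If $\Phi$ is satisfiable, the restrictions of a satisfying assignment, sent with positive signs, give total power $r^2|\mathcal R|$.

### B. Property Analysis of Agreeing Chargers

We need a sampling estimate of the kind used in direct-product testing [15]. **Its error is linear in $r$, although only a tiny fraction of the threads contain a given group.**

**Lemma 4.** *Fix locations $c,c'$ in different columns $y,y'$. Let $\zeta$ be uniform among the threads through both, and let $g(\zeta)\in[0,1]$ have mean $d$.*

1. *Summing over the locations $c''$ in the other columns, $\sum_{c''}(\mathbb E[g\mid c''\in\zeta]-d)^2\le q/2$.*
2. *Let $A$ be an independent uniform admissible $r$-set containing $y,y'$. If $d>0$, the probability that $g$ vanishes on all threads extending $\zeta|_A$ is at most $r/(Wd)$.*

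*Proof.* These threads form a coset of the additive group $\mathcal H_0$ of threads vanishing at $y,y'$. Expand $g$ in the characters of $\mathcal H_0$. For an admissible set $A\supseteq\{y,y'\}$, let $g_A$ be the conditional expectation of $g$ given $\zeta|_A$. It retains exactly the characters that are trivial on all threads vanishing on $A$.

We claim that each nontrivial character $\chi$ has a column $y_\chi\notin\{y,y'\}$ that belongs to every $A$ retaining $\chi$.

- In the full design, $\chi(\zeta)=(-1)^{\sum_{u\ne y,y'}\langle b_u,\zeta(u)\rangle}$. Any column $u$ with $b_u\ne0$ serves.
- In the affine design, translate so that $y=0$. Then $\chi(\zeta)=(-1)^{\sum_k\zeta^{(k)}(u_k)}$, where $\zeta^{(k)}$ is the $k$-th coordinate and some $u_k\notin\{0,y'\}$. If this $u_k$ is outside $A$, some linear functional vanishes on $A$ and equals one at $u_k$. Using it as the only nonzero coordinate shows that $A$ does not retain $\chi$. So $y_\chi=u_k$ serves.

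For part 1, conditioning on $\zeta(y'')$ amounts to using $A=\{y,y',y''\}$ in the full design and $A=\{y,y',y'',y+y'+y''\}$ in the affine design. Each $y_\chi$ lies in this set for at most two values of $y''$. By Parseval's identity, the sum in part 1 is at most $2q\operatorname{Var}g\le q/2$.

For part 2, symmetry gives $\Pr\{y_\chi\in A\}=(r-2)/(W-2)\le r/W$. Hence

$$\mathbb E(g_A-d)^2\le(r/W)\operatorname{Var}g\le rd/W.$$

Markov's inequality now bounds the probability that $g_A=0$ by $r/(Wd)$. ∎

**[Distance along a thread]:** For active locations $c,c'$ on a thread $\zeta$, define $\delta_\zeta(c,c')$ as follows.

- In the full design, it is $\Pr\{f_c(v)\ne f_{c'}(v)\mid Z=\zeta\}$. This is well defined because every location on $Z$ holds a clause containing $v$.
- In the affine design, it is the fraction of the clauses $j$ with $\zeta_j=\zeta$ that contain a variable where $f_c$ and $f_{c'}$ differ.

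In both cases, $\delta_\zeta$ is symmetric, takes values in $[0,1]$, and satisfies the triangle inequality. It examines only variables that belong to $V_c$ for every $c\in\zeta$. Consequently,

$$c,c'\text{ agree on }R\quad\Longrightarrow\quad\delta_\zeta(c,c')=0\ \text{ for every thread }\zeta\supseteq R.\tag{6}$$

The next lemma finds a nearly consistent set of chargers. It counts paths of length two, following Raz and Safra [16] and [7, Sec. 2.2].

**Lemma 5.** *Suppose that $\sum_ip_i(x)\ge2r|\mathcal R|$. Then there is a set $B$ of active locations such that $\mu:=|B|/q\ge1/\eta$ and, for a uniform $\zeta\in\mathcal H$,*

$$\mathbb E\,S(\zeta)\le6\eta\mu^2,\qquad\text{where }S(\zeta)=\sum_{c,c'\in B\cap\zeta}\delta_\zeta(c,c').\tag{7}$$

*Proof.* For active $c,c'$ in different columns, let $d(c,c')$ be the mean of $\delta_\zeta(c,c')$ over the threads through both. Let $d(c,c'\mid c'')$ be the mean over those that also pass through $c''$. Call the pair *close* if $d(c,c')\le\eta$.

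Choose a uniform admissible $r$-set $A$ and a uniform thread $\zeta$, and choose an ordered pair $c\ne c'$ uniformly in $R=\zeta|_A$. The group $R$ is uniform, so by (5) the pair agrees on $R$ with probability at least $1/r$.

The pair itself is uniform among the $K(K-q)\ge K^2/2$ ordered pairs in different columns. Given the pair, $A$ and $\zeta$ are distributed as in Lemma 4. By (6) and Lemma 4(2), a pair that is not close agrees with probability at most $r/(W\eta)\le1/(2r)$. At least $K^2/(4r)$ ordered pairs are therefore close.

Let $B(o)$ be the set of locations close to $o$. By Cauchy–Schwarz, $\sum_o|B(o)|^2\ge K^3/(16r^2)$. Call $o$ *popular* if $|B(o)|\ge K/(8r)$. The other locations contribute at most $K^3/(64r^2)$, so

$$\sum_{o\text{ popular}}|B(o)|^2\ge\frac{K^3}{32r^2}.\tag{8}$$

Consider triples $(o,c,c')$ with $c,c'\in B(o)$. Call a triple *exceptional* if $c,c'$ share a column, or if conditioning one of its three distances on the third location changes that distance by more than $\eta$. By Lemma 4(1), each pair has at most $q/(2\eta^2)$ such third locations. The number of exceptional triples is thus at most

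$$K^2q+\frac{3K^2q}{2\eta^2}\le\frac{3K^2q}{\eta^2}\le\eta\cdot\frac{K^3}{32r^2},$$

where the last step uses (3) and $K=Wq$. By (8), there is a popular $o$ for which at most $\eta|B(o)|^2$ triples are exceptional. Put $B=B(o)$. Then $\mu\ge W/(8r)\ge1/\eta$.

For a triple that is not exceptional, the triangle inequality on the threads through all three locations gives

$$d(c,c')\le\eta+d(c,c'\mid o)\le\eta+d(c,o\mid c')+d(o,c'\mid c)\le5\eta.$$

Every distance is at most one, and two locations in different columns lie on a uniform thread with probability $q^{-2}$. Hence $\mathbb E\,S(\zeta)\le(5\eta+\eta)|B|^2/q^2$. ∎

### C. From Agreeing Chargers to an Assignment

**Lemma 6.** *If $\Phi$ is far, every joint policy has total power less than $2r|\mathcal R|$.*

*Proof.* Suppose otherwise, and take $B$ and $\mu$ from Lemma 5.

For a uniform thread, $|B\cap\zeta|$ is a sum of pairwise independent indicators, one per column, and has mean $\mu$. It is below $\mu/2$ with probability at most $4/\mu$. Call clause $j$ *covered* if $|B\cap\zeta_j|\ge\mu/2$. By (B1), at most $8n/\mu\le\varepsilon n/2$ clauses are not covered.

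For a covered clause $j$, restrict the labels in $B\cap\zeta_j$ to its variables, and let $\sigma_j$ be a most frequent restriction. It satisfies the clause. At least $\mu/16$ of these locations have this restriction, and we call them its *supporters*.

Call a variable $v$ *disputed* if two covered clauses $j,j'$ have $\sigma_j(v)\ne\sigma_{j'}(v)$. The $\sigma_j$ are consistent on all other variables, so one assignment satisfies every covered clause without a disputed variable. Since $\Phi$ is far, at least $\varepsilon n/(2\Delta)$ variables are disputed. We derive a contradiction in each design.

*Full design.* The quantity $\mathbb E\,S(Z)$ is the expected number of ordered pairs in $B\cap Z$ whose labels differ at $v$. By (B2) and (7), it is at most $12\eta\mu^2$.

The random variable $v$ is disputed with probability at least $\varepsilon/(6\Delta)$. Fix such a $v$ and its clauses $j,j'$. A thread has one location per column, so the supporters of $\sigma_j$ and $\sigma_{j'}$ form at least

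$$\frac\mu{16}\Big(\frac\mu{16}-1\Big)\ge\frac{\mu^2}{512}$$

pairs in different columns. Each such pair differs at $v$ and, given $v$, lies on $Z$ with probability at least $\Delta^{-2}$. Therefore

$$\mathbb E\,S(Z)\ge\frac{\varepsilon\mu^2}{3072\Delta^3}>12\eta\mu^2,$$

a contradiction.

*Affine design.* Let $S_j$ count the ordered pairs in $B\cap\zeta_j$ whose labels differ on a variable of clause $j$. By (B1) and (7), $\frac1n\sum_jS_j\le12\eta\mu^2$.

For independent uniform threads, $|B\cap\zeta\cap\zeta'|$ is again a sum of pairwise independent indicators, now with mean $\mu/q$. It is below $\mu/(2q)$ with probability at most $4q/\mu$. By (B3), at most $24\Delta nq/\mu$ ordered pairs of distinct clauses sharing a variable have $|B\cap\zeta_j\cap\zeta_{j'}|<\mu/(2q)$. These pairs share at most $72\Delta nq/\mu\le\varepsilon n/(4\Delta)$ variables in total.

So for at least $\varepsilon n/(4\Delta)$ disputed variables $v$, the two clauses $j,j'$ have at least $\mu/(2q)$ common holders in $B$. Each common holder contradicts $\sigma_j$ or $\sigma_{j'}$ at $v$. One of the clauses, say $j$, therefore has at least $\mu/(4q)$ holders in $B$ that are not supporters. Pairing them with the supporters gives $S_j\ge\mu^2/(64q)$. Each clause arises from at most three variables, so

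$$\frac1n\sum_jS_j\ge\frac{\varepsilon\mu^2}{768\Delta q}>12\eta\mu^2,$$

again a contradiction. ∎

### D. Choice of Parameters

We have $OPT\ge N_sr^2|\mathcal R|$ for satisfiable formulas and $OPT<2N_sr|\mathcal R|$ for far formulas. Any algorithm with ratio at most $r/4$ distinguishes the two cases, with a factor of two to spare.

*Proof of Theorem 2.* Use the full design. Let $r$ be the least power of two that is at least $4\rho$, and let $W$ be the least power of two satisfying (3). Then $W=O(\rho^2)$.

Let $q$ be the largest power of two with $Wq\le K$. For small enough $\gamma$, the condition $\rho\le\gamma\sqrt K$ ensures that $q\ge2$ and

$$q\ge c_1K/\rho^2\ge c_1/\gamma^2,$$

where $c_1>0$ depends only on $\varepsilon,\Delta$. There are $Wq$ locations, so any extra chargers stay silent.

Since $K$ is fixed, Lemma 3 applies for large $n$. By (4), building the instance and evaluating a schedule take time $O(2^{c_2n/q})$ for an absolute constant $c_2$. The assumed algorithm would then separate satisfiable from far formulas in time

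$$O\big(2^{(c_2/c_1)\gamma^2n}+2^{(c_2/c_1)\gamma n}\big).$$

For small enough $\gamma$, this contradicts Gap-ETH. ∎

*Proof of Theorem 3.* Apply the short PCP to a formula with $n_0$ clauses, obtaining $n=O(n_0\log^{c_0}n_0)$ clauses. Use the affine design with $r=2^{\lceil\sqrt{\log n}\rceil}$, where logarithms are binary. Let $q$ be the least power of two that is at least $(\log n)^{c_0+1}$, and let $W=\Theta(r^2q^3)$ be the least power of two satisfying (3).

Then $\log W=O(\sqrt{\log n})$, and

$$|\mathcal H|=q^{1+\log W}=n^{o(1)},\qquad|\mathcal R|\le W^{1+\log r}|\mathcal H|=n^{O(1)}.$$

Lemma 3 applies, and (4) is $2^{o(n_0)}$. Moreover, $K=\Theta(r^2q^4)$ and $q=(\log K)^{O(1)}$. Hence $r/4\ge\sqrt K/(\log K)^C$ for a suitable $C$. A polynomial-time algorithm with that ratio would decide satisfiability in time $2^{o(n_0)}$, contradicting ETH. ∎

**Corollary 1.** *Assume Gap-ETH, and let $\rho(K)\ge12$. If $\rho(K)=\Omega(\sqrt K)$, ratio $\rho(K)$ is attainable in polynomial time. Otherwise, it is not attainable even in time $f(K)|I|^{O(1)}$, for any function $f$.*

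*Proof.* In the first case, apply Theorem 1 with $t=\min\{K,t_0\}$ for a large constant $t_0$. In the second, $K/\rho(K)^2$ is unbounded. Apply Theorem 2 with a $K$ for which $\gamma K/\rho(K)^2$ exceeds both $1/\gamma$ and the exponent of the algorithm. ∎

## V. Bandit-based Scheme for CUMC

We now drop the assumption that the $G_i$ are known. Since power is quadratic, it suffices to probe one or two chargers at a time.

### A. Mapping to Bandit

**[Feedback]:** Let $K\ge2$. In each slot, the channels are drawn afresh from a fixed, unknown, jointly Gaussian distribution with arbitrary mean and covariance. Each sensor reports its received power.

**[Reward and regret]:** There are $T$ rounds. The utilities, which reflect the battery levels, may change arbitrarily and are revealed at the start of each round. Let $F_\nu$ be the CUMC objective of the schedule played in round $\nu$, and let $OPT_\nu\le F_{\max}$ be the optimum. As in [1], regret is measured relative to the approximation ratio:

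$$\mathrm{Reg}_\rho(T)=\mathbb E\sum_{\nu=1}^T\big(OPT_\nu/\rho-F_\nu\big).$$

### B. PPB Charging Scheme

Let $\mathbf 1_a$ be the joint policy that uses only $a$. Call an entry $(a,b)$ *observable* if $a=b$ or the two policies have different locations. Put $\kappa=\tau/8$ and $\xi=\kappa/(8K)$, and let $C$ be a large absolute constant.

> **Algorithm PPB: Pairwise Probing Bandit**
>
> **Require:** $T$, $t\in[K]$ and $\tau\in(0,1]$.
>
> 1. Play each $\mathbf 1_a$, and $\mathbf 1_a\pm\mathbf 1_b$ for each unordered pair at different locations, for $\lceil C\xi^{-2}\ln(2NmT)\rceil$ slots. Let $\hat p_i$ denote the average reports.
> 2. Set $\hat G_i(a,a)=\hat p_i(\mathbf 1_a)$ and $\hat G_i(a,b)=\frac14[\hat p_i(\mathbf 1_a+\mathbf 1_b)-\hat p_i(\mathbf 1_a-\mathbf 1_b)]$.
> 3. Find positive semidefinite matrices $\tilde G_i$ with $|\tilde G_i(a,b)-\hat G_i(a,b)|\le2\xi[\hat G_i(a,a)+\hat G_i(b,b)]$ on all observable entries. If this fails, play arbitrary schedules.
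> 4. In each later round, run CUA with $\beta=(1+\tau)(1+\sqrt{K/t})$. Its oracle obtains $x$ from SBA on $\sum_i\lambda_i\tilde G_i$ and returns $e_i=N_s\max\{0,\,x^T\tilde G_ix-2\kappa\tilde D_i(x)\}$, where $\tilde D_i(x)=\sum_ax_a^2\tilde G_i(a,a)$.

**The following bound depends neither on reward gaps nor on the number of joint policies.**

**Theorem 4.** *Let $\rho=(1+\tau)^2(2+\sqrt{K/t})/(1-N/N_s)$. PPB satisfies*

$$\mathrm{Reg}_\rho(T)\le F_{\max}\left(2+O\!\left(\frac{m^2K^2\ln(2NmT)}{\tau^2N_s}\right)\right).$$

*Its computation is $(2m)^t$ times a polynomial in the problem size, the bit length of the reports and $1/\tau$.*

*Proof.* A report is the squared length of a Gaussian vector in $\mathbb R^2$, so its subexponential norm is at most a constant times its mean. By Bernstein's inequality [17, Sec. 2.8], an average of $s$ reports has relative error above $\xi$ with probability at most $2e^{-\Omega(s\xi^2)}$. There are at most $m^2$ probes. With probability at least $1-1/T$, all averages therefore have relative error at most $\xi$. Assume this event.

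The two powers $p_i(\mathbf 1_a\pm\mathbf 1_b)$ have sum $2[G_i(a,a)+G_i(b,b)]$ and difference $4G_i(a,b)$. Every observable entry thus satisfies

$$|\hat G_i(a,b)-G_i(a,b)|\le\tfrac\xi2[G_i(a,a)+G_i(b,b)].\tag{9}$$

So $G_i$ meets the constraints of Step 3 with half the allowed error. A row with $\hat G_i(a,a)=0$ is zero in $G_i$, and we set it to zero. On the other rows, let $d$ be the smallest $\hat G_i(a,a)$. The feasible set has bounded trace and contains a ball of radius $\xi d/2$ around $G_i+\xi dI$. The ellipsoid method therefore completes Step 3 in polynomial time.

By Step 3 and (9), observable entries of $\tilde G_i-G_i$ have magnitude at most $4\xi[G_i(a,a)+G_i(b,b)]$. In particular, $D_i(x)\le2\tilde D_i(x)$. A joint policy involves only observable entries, so

$$|x^T\tilde G_ix-p_i(x)|\le8\xi K\,D_i(x)\le2\kappa\tilde D_i(x)\qquad\forall x\in\mathcal X.\tag{10}$$

Hence the vector returned in Step 4 satisfies $0\le e\le N_sp(x)$.

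Fix weights $\lambda$, and let $\tilde P$ be the value found by SBA. By Lemma 1, $\tilde P\ge\lambda\cdot\tilde D(z)$ for every $z\in\mathcal X$. Combining Lemma 1 with (10) gives

$$\lambda\cdot e\ge N_s(1-2\kappa)\tilde P,\qquad\max_{z}\lambda\cdot p(z)\le(1+2\kappa)\big(1+\sqrt{K/t}\big)\tilde P.$$

Since $(1+2\kappa)/(1-2\kappa)\le1+\tau$, Step 4 provides a $\beta$-oracle. By Lemma 2, every round after the probing has nonpositive regret. Each probing round costs at most $F_{\max}$, and the failure event contributes at most $F_{\max}$ in expectation. Counting the slots of Step 1 completes the proof. ∎

### C. Discussion on the Scope of the Lower Bounds

**[Phase control]:** The satisfiable case uses only positive signs, while (5) holds for all complex multipliers of modulus at most one. Free phases and power reduction therefore do not affect the lower bounds.

**[Other utilities]:** Any fixed concave utility with $0<\varphi'(0)<\infty$ lies between $0.9\varphi'(0)E$ and $\varphi'(0)E$ near zero. Scaling down the channels and using the spare factor in Section IV-D extends Theorems 2 and 3 to it. This includes both utilities tested in [1], with $0<C_i<Q$.

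**[Free space]:** The lower bounds also hold for line-of-sight channels. Measure lengths in wavelengths. A half-wavelength uniform linear array has far-field channel

$$\mathbf h=d^{-1}e^{-2\pi\mathrm jd}(1,\omega,\dots,\omega^{N_a-1}),\qquad\omega=e^{\mathrm j\pi\cos\theta},$$

at distance $d$ and angle $\theta$ from its axis. Given an instance from Section IV, put $n_1=N|L|$ and $N_a=C'n_1^2$ for a large constant $C'$. Place location $l\in\{0,\dots,|L|-1\}$ at $N_a^2(-lN,0)$ and sensor $i$ at $N_a^2(i,n_1)$, with all arrays horizontal.

The values of $\cos\theta$ are $k/\sqrt{k^2+n_1^2}$ for $k=i+lN\in[n_1]$. They lie in $(0,1/\sqrt2]$ and are $\Omega(1/n_1)$ apart. By the geometric sum formula, distinct steering vectors have inner product $O(n_1)$, while each has squared norm $N_a$. For large $C'$, their Gram matrix has all eigenvalues in $[N_a/2,3N_a/2]$. The distances differ by at most a factor $\sqrt2$, so the matrix with rows $\mathbf h_{i,l}^T$ has full row rank and bounded condition number.

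For each location and label, we can thus solve for a code word that produces the prescribed amplitudes from that location and zero from all others. Collect these in one shared codebook and rescale them together to norm at most one. The size grows polynomially. Rounding to polynomially many bits is absorbed by the spare factor, so Theorems 2 and 3 carry over.

## VI. Conclusion

In this paper, we determined the tradeoff between computation and utility for $K$ interfering mobile chargers. Ratio $\rho\ge12$ is attainable with running-time exponent $O(1+K/\rho^2)$, and under Gap-ETH this order is optimal. In particular, the constant ratio available for one charger does not extend to a fleet in polynomial time, and the correct order is $\sqrt K$. Pairwise probing attains this order under unknown CSI with logarithmic regret.

The lower bounds are asymptotic worst-case statements, and their free-space version uses large arrays and a tailored codebook. It remains open whether codebooks of simple steered beams admit better ratios. It is also open whether $O(\sqrt K)$ is attainable for saturating utilities when a round has far fewer slots than sensors.
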